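# Step Sizes of Corrected Forward–Backward Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study constant-step methods for $0\in Ax+Bx$, where $A$ is $L$-Lipschitz and $\beta$-strongly accretive and $B$ is $m$-accretive. Put $\kappa=L/\beta$. We determine the order of the largest step $r$ that guarantees convergence in every real Banach space. For the extragradient method, which uses two resolvents per iteration, it is $rL\asymp\kappa^{-1/3}$, and the worst-case complexity is $\Theta(\kappa^{4/3}\log(1/\varepsilon))$. For its $k$-stage version it is $rL\asymp\kappa^{-1/(2k-1)}$, with absolute constants. In contrast, every stationary one-resolvent method with fixed coefficients, in a sense defined below, needs $rL=O(\kappa^{-1})$. This covers constant inertia, Tseng's method and the reflected methods. The counterexamples lie in finite-dimensional spaces $\ell_p^M$, where $M$ and $p\in[2,\infty)$ depend on the parameters.

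**Keywords:** forward–backward splitting; extragradient method; inertia; accretive operator; complexity; Banach spaces

## 1. Introduction

Fix $0<\beta\le L$ and put $\kappa=L/\beta$. An *instance* consists of a real Banach space $X$, an $L$-Lipschitz and $\beta$-strongly accretive map $A:X\to X$, and an $m$-accretive operator $B:X\to2^X$. The task is to find the unique $x^*$ with

$$0\in Ax^*+Bx^*.\tag{1}$$

The forward–backward method iterates $J_r^B(I-rA)$, where $J_r^B=(I+rB)^{-1}$.

Shehu and Gibali [1, Theorems 3(ii) and 4(ii)] state convergence and complexity results for an inertial form of this method in uniformly convex, $q$-uniformly smooth spaces. They use the Hilbert space range $0<r<2\beta/L^2$, although the contraction factor in their proof depends on the smoothness constant of the space. For every norm on $\mathbb R^n$, Davydov et al. [2, Lemma 19] proved that $\operatorname{Lip}(I-rA)\le e^{-r\beta}+e^{rL}-1-rL$, which confirms this range to leading order as $\kappa\to\infty$. Steps of this size lead to about $\kappa^2\log(1/\varepsilon)$ iterations.

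In Hilbert spaces one obtains longer steps by correcting the forward step. Tseng's method [3], the forward-reflected-backward method [4] and the reflected forward–backward method [5] are, respectively,

$$\begin{aligned}
y_n&=J_r^B(x_n-rAx_n),\qquad x_{n+1}=y_n-r(Ay_n-Ax_n);\\
x_{n+1}&=J_r^B(x_n-2rAx_n+rAx_{n-1});\\
x_{n+1}&=J_r^B\big(x_n-rA(2x_n-x_{n-1})\big).
\end{aligned}\tag{2}$$

They converge in Hilbert spaces whenever $rL$ is below an absolute constant (see [6] for sharpness in the reflected case). Another correction repeats the backward step:

$$y_0=x,\qquad y_i=J_r^B(x-rAy_{i-1})\quad(1\le i\le k),\qquad T_kx:=y_k.\tag{3}$$

Thus $T_1$ is the operator of [1], and $T_2$ is the resolvent form of Korpelevich's extragradient step [7]. For variational inequalities, general $k$ appears in [8,9].

We ask whether the Hilbert step sizes also carry over to Banach spaces for these corrected methods. Call $r$ *safe* for a method if its iterates converge in norm to $x^*$ for every instance and all starting points. Our answer has two parts.

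* For $T_k$ with $k\ge2$, every $r$ with $rL\le\frac1{16}\kappa^{-1/(2k-1)}$ is safe, and no $r$ with $rL\ge16\kappa^{-1/(2k-1)}$ is safe. For fixed $k$, the same order is already forced in Hilbert spaces, because $B$ need not be a subdifferential.
* For each stationary one-resolvent method (Definition 1), there is a constant $C$ such that no $r\ge C\beta/L^2$ is safe. For the methods (2), this order is exact.

The ranking of the two classical corrections is therefore reversed. For large $\kappa$, Tseng's method admits longer steps than the extragradient method over Hilbert spaces, and shorter ones over Banach spaces.

Section 2 contains three lemmas. Section 3 gives the algorithm, with the inertial safeguard of [1], and the convergence results. Section 4 gives the counterexamples and the complexity bound, and Section 5 concludes.

## 2. Preliminaries

Throughout, we write
$$t=rL,\qquad b=r\beta=t/\kappa.$$

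A functional $f\in X^*$ *norms* $h\ne0$ if $\|f\|=1$ and $f(h)=\|h\|$. An operator $C$ is *$\beta$-strongly accretive* if, whenever $u\in Cx$, $v\in Cy$ and $x\ne y$, some $f$ norming $x-y$ satisfies $f(u-v)\ge\beta\|x-y\|$. This is equivalent to the definition "of order $q$" in [1], for every $q$. The operator is *accretive* if this holds with $\beta=0$, and *$m$-accretive* if, in addition, $I+rC$ is onto for all $r>0$.

**Lemma 1.** *Consider an instance and let $t<1$. Then $R=(I+r(A+B))^{-1}$ is a contraction of $X$, its fixed point is the unique solution of (1), and*
$$\|T_kx-Rx\|\le t^k\|x-Rx\|.\tag{4}$$
*For $\lambda\in(0,1]$ put $R_\lambda=(1-\lambda)I+\lambda R$ and $\mu=\lambda b/(1+(1-\lambda)b)$. Then*
$$(1+\mu)\|R_\lambda x-R_\lambda y\|\le\|x-y\|,\tag{5}$$
$$(2+\mu)\|R_\lambda x-R_\lambda y\|\le\|x-R_\lambda y\|+\|y-R_\lambda x\|.\tag{6}$$

**Proof.** We first recall the standard argument that $A+B$ is $\beta$-strongly accretive. For $\tau>0$ put $x_\tau=x-\tau Ax$ and $y_\tau=y-\tau Ay$. Then
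$$(1+\tau\beta)\|x_\tau-y_\tau\|\le\|x_\tau-y_\tau+\tau(Ax_\tau-Ay_\tau)\|\le\|x-y\|+O(\tau^2).$$
Since $\|x_\tau-y_\tau\|\ge f(x_\tau-y_\tau)$, letting $\tau\downarrow0$ gives $f(Ax-Ay)\ge\beta\|x-y\|$ for *every* $f$ norming $x-y$. We may thus use the functional supplied by $B$.

The map $y\mapsto J_r^B(x-rAy)$ is a $t$-contraction, and its fixed point is $Rx$. Hence $R$ is everywhere defined and (4) holds.

Put $h=Rx-Ry$, $g=x-y-h$ and $\tau=1-\lambda$. Let $h_\lambda=R_\lambda x-R_\lambda y=h+\tau g$, which we may assume to be nonzero. We claim that some $f$ norming $h_\lambda$ satisfies $f(g)\ge b\|h_\lambda\|/(1+\tau b)$. For $\tau=0$ this is strong accretivity. For $\tau>0$, strong accretivity gives $\|h_\lambda\|\ge(1+\tau b)\|h\|$, and the claim follows from $\tau f(g)\ge\|h_\lambda\|-\|h\|$. Consequently,
$$f(x-y)=\|h_\lambda\|+\lambda f(g)\ge(1+\mu)\|h_\lambda\|.$$
This proves (5), so $R$ is a contraction. Its fixed points are the solutions of (1). Finally, (6) follows from $f(x-R_\lambda y)+f(R_\lambda x-y)=f(x-y)+\|h_\lambda\|$. □

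The next lemma bounds the weighted length of an inexact orbit. It loses only a factor $\mu^{-1/2}$, whereas (5) alone would lose $\mu^{-1}$.

**Lemma 2.** *In the setting of Lemma 1, let $x_0,\dots,x_M\in X$ be arbitrary. Put $e_m=x_m-R_\lambda x_{m-1}$, $\sigma=1+\mu/4$, and*
$$D=\|x_0-x^*\|,\qquad F=\sum_{m=1}^M\sigma^m\|e_m\|,\qquad V=\sum_{m=1}^M\sigma^m\|x_m-x_{m-1}\|.$$
*Then $\sigma^M\|x_M-x^*\|\le D+F$ and $\sqrt\mu\,V\le15D+36F$.*

**Proof.** By (5) and induction, $\sigma^m\|x_m-x^*\|\le D+F$ for all $m\le M$. In particular, the distances $d_{m,n}=\|x_m-x_n\|$ satisfy $d_{m,0}\le2D+F$. Since $\mu<1$, inequality (6) yields
$$(2+\mu)d_{m,n}\le d_{m-1,n}+d_{m,n-1}+4(\|e_m\|+\|e_n\|),\qquad1\le n<m\le M.\tag{7}$$

Put $a=\sqrt\mu/2$, $\omega=1/(1+a)$ and $w_{m,n}=\sigma^m\omega^{m-n}$. As $\sigma=1+a^2$ and $a\le1/2$,
$$\sigma\omega+\frac1\omega=2+\frac{2a^2}{1+a}\le2+\mu,\qquad\sum_{j\ge1}\omega^j=\frac2{\sqrt\mu},\qquad\sum_{j\ge1}(\sigma\omega)^j=\frac{1+a^2}{a-a^2}\le\frac5{\sqrt\mu}.$$

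Multiply (7) by $w_{m,n}$ and sum. For $1\le n<m$, the coefficient of $d_{m,n}$ on the right is at most
$$w_{m+1,n}+w_{m,n+1}\le(2+\mu)w_{m,n}.$$
When $n=m-1$, the contribution $w_{m,n+1}=\sigma^m$ is absent. Also $d_{n,n}=0$. After cancellation,
$$\sum_{m=2}^M\sigma^md_{m,m-1}\le\sum_{m=2}^Mw_{m,1}d_{m,0}+\frac{4(2+5)}{\sqrt\mu}F\le\frac{5\sigma(2D+F)+28F}{\sqrt\mu}.$$
It remains to add $\sigma d_{1,0}\le\sigma(2D+F)/\sqrt\mu$ and to use $\sigma\le5/4$. □

For the counterexamples we use McShane's theorem [10]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

**Lemma 3.** *Let $(\Lambda,d)$ be a finite metric space. Let $\Pi$ contain exactly one ordering of each pair of distinct points, and put $Z=(\mathbb R^2)^\Pi$. For each $\alpha=(P,Q)\in\Pi$, let $\varphi_\alpha,\psi_\alpha:\Lambda\to\mathbb R$ be $1$-Lipschitz, with $\varphi_\alpha(P)-\varphi_\alpha(Q)=d(P,Q)$. Define $z\in Z^\Lambda$ by $z_U=(\varphi_\alpha(U),\psi_\alpha(U))_{\alpha\in\Pi}$.*

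*Let $v_U:Z^\Lambda\to Z$, $U\in\Lambda$, be continuous. Suppose that for each $\alpha=(P,Q)$ the first coordinate $\Gamma_\alpha$ of block $\alpha$ of $v_P(z)-v_Q(z)$ is positive. Then there are distinct points $\tilde z_U\in Z$, an exponent $p\in[2,\infty)$ and a Lipschitz map $B:Z\to Z$, $m$-accretive for the $\ell_p$ norm, such that $rB\tilde z_U=v_U(\tilde z)$ for all $U$.*

**Proof.** For each $\alpha=(P,Q)$, increase $\varphi_\alpha(P)$ and decrease $\varphi_\alpha(Q)$ by $\nu>0$. Call the resulting configuration $\tilde z$. For small $\nu$ the positivity assumption still holds at $\tilde z$. The first coordinate of block $\alpha$ of $\tilde z_P-\tilde z_Q$ equals $d(P,Q)+2\nu$, and every other coordinate has modulus at most $d(P,Q)+\nu$.

Hence, for small $h>0$, the map $\tilde z_U\mapsto\tilde z_U-hv_U(\tilde z)$ has sup-norm Lipschitz constant $\varrho<1$. Extend it coordinatewise to $\Phi:Z\to Z$ with the same constant. Choose $p\ge2$ with $(\dim Z)^{1/p}\varrho\le1$. Then $\Phi$ is nonexpansive in $\ell_p$, so $B=(I-\Phi)/(rh)$ is $m$-accretive. □

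On $Z$ we will use the linear map $A_s$, $s>0$, given on each block by
$$rA_s=\begin{pmatrix}b+s&-s\\-s&b+s\end{pmatrix}.\tag{8}$$
Thus $rA_s=bI+s(I-S)$, where $S$ is an isometry of every $\ell_p$ norm. So $A_s$ is $\beta$-strongly accretive in all these norms, and it is $L$-Lipschitz if $b+2s\le t$.

We also use the chord lengths of the regular $N$-gon with unit side,
$$H(\ell)=\frac{|\sin(\pi\ell/N)|}{\sin(\pi/N)}.$$
The function $H(m-n)$ is a metric on $\mathbb Z_N$ with nonzero values in $[1,N/2]$, and $H$ increases on $[0,N/2]$. For $1\le\ell\le N-1$ we have $H(\ell-1)+H(\ell+1)=2\cos(\pi/N)H(\ell)$. Therefore
$$0\le2H(\ell)-H(\ell-1)-H(\ell+1)\le2\tan\frac\pi{2N}\le\frac4N.\tag{9}$$

## 3. The Algorithm

We insert $T_k$ into the inertial scheme of [1], with constant relaxation.

> **Algorithm 1** (inertial $k$-stage forward–backward method)
>
> 1. Choose $k\ge1$, $r>0$, $\lambda\in(0,1]$, numbers $\epsilon_n\ge0$ and points $x_{-1},x_0\in X$.
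> 2. For $n=0,1,\dots$, choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and compute
> $$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda)w_n+\lambda T_kw_n.$$

**Remark 1.** From (4) and (5) one obtains $\|T_kx-x^*\|\le((1+b)^{-1}+2t^k)\|x-x^*\|$. This estimate needs $t^k\lesssim b$, which for $k=2$ is again $r\lesssim\beta/L^2$. Theorem 1 needs only $t^{2k}\lesssim b$.

### Convergence Analysis

**Theorem 1.** *Consider any instance. Let $\mu$ be as in Lemma 1, put $\sigma=1+\mu/4$, and suppose that $t<1$ and $t^k\le\sqrt\mu/64$. Then Algorithm 1 satisfies*
$$\|x_n-x^*\|\le2\sigma^{-n}\|x_0-x^*\|+3\sum_{j=0}^{n-1}\sigma^{-(n-1-j)}\epsilon_j.\tag{10}$$
*In particular, $x_n\to x^*$ whenever $\epsilon_n\to0$. For $\lambda=1$ and $k\ge2$, the hypothesis holds if $rL\le\frac1{16}\kappa^{-1/(2k-1)}$.*

**Proof.** Put $\delta=t^k$ and use the notation of Lemma 2. By (4) and (5),
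$$\|x_{n+1}-R_\lambda w_n\|\le\delta\|w_n-R_\lambda w_n\|\le\delta(\|x_n-R_\lambda x_n\|+2\epsilon_n).$$
Hence
$$\|e_{n+1}\|\le\delta(\|x_{n+1}-x_n\|+\|e_{n+1}\|)+(1+2\delta)\epsilon_n.$$
With $E=\sum_{m=1}^M\sigma^m\epsilon_{m-1}$, summation and Lemma 2 give
$$F\le\delta(V+F)+(1+2\delta)E\le\frac{15D+37F+66E}{64}.$$
Thus $F\le D+3E$ and $\sigma^M\|x_M-x^*\|\le2D+3E$, which is (10).

For $\lambda=1$ we have $\mu=t/\kappa$, so the hypothesis reads $t^{2k-1}\le16^{-3}\kappa^{-1}$. This gives the last assertion. □

**Theorem 2.** *If $r\le\beta/(192L)^2$, each method in (2) satisfies $\|x_n-x^*\|=O((1+b/4)^{-n})$ on every instance.*

**Proof.** Use Lemma 2 with $\lambda=1$. For Tseng's method, (4) gives
$$\|e_{n+1}\|\le t(2+t)\|x_n-Rx_n\|.$$
For the other two methods, comparison with $T_1x_n$ gives
$$\|e_{n+1}\|\le t\|x_n-Rx_n\|+t\|x_n-x_{n-1}\|.$$
In all cases $F\le3t(V+F)+C_0$, with $C_0$ independent of $M$. Since $3t\le\sqrt b/64$, the preceding argument bounds $F$ independently of $M$. □

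## 4. Counterexamples and Complexity

### 4.1. The $k$-Stage Method

For $A=LI$ and $B=0$, the operator $T_k$ is multiplication by
$$\frac{1-(-t)^{k+1}}{1+t}.\tag{11}$$
This number has modulus at least $1$ if $t\ge2$, and also if $k=2$ and $t\ge1$. Such steps are not safe.

We first show that the order in Theorem 1 cannot be improved in Hilbert spaces.

**Theorem 3.** *For each $k\ge2$ there is a constant $C_k$ with the following property. If $rL\ge C_k\kappa^{-1/(2k-1)}$, there is an instance on Euclidean $\mathbb R^4$, with $A$ and $B$ linear, on which some orbit of $T_k$ does not converge to $x^*$.*

**Proof.** By (11) we may assume $t<2$. Identify $\mathbb R^4$ with $\mathbb C^2$. Put $c=\tan(\pi/(2k))$, $g=(1+ic)^{-1}$ and $J_0=\operatorname{diag}(1,g)$. Let
$$K=iI\quad(k\text{ odd}),\qquad K=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\quad(k\text{ even}).$$
The $(1,1)$ entry of $(-J_0K)^k$ is $(-i)^k$ or $(-g)^{k/2}$, respectively. In both cases its imaginary part $a$ is nonzero.

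Put $\tau=\tau_0t$, where $\tau_0\le1/2$ is small and depends only on $k$. For large $C_k$ we have $b\le a^2\tau^{2k}/4$. With $\xi=-a\tau^k$, define
$$rA=bI+\tau K,\qquad rB=-\tau K+\operatorname{diag}(i\xi,ic).$$
This is an instance, since $K$ and $B$ are skew-Hermitian and $b+\tau\le t$.

The resolvent $R$ of $A+B$ is diagonal, with entries $\rho_1=(1+b+i\xi)^{-1}$ and $\rho_2=(1+b+ic)^{-1}$. By (3),
$$T_k=R+E(I-R),\qquad E=(-J_r^B\,rA)^k.$$
As $\tau\to0$, we have $\tau^{-k}E\to(-J_0K)^k$, uniformly for $b$ in the stated range. The diagonal entries of $T_k$ tend to the distinct limits $1$ and $g$. The product of its off-diagonal entries is $O(\tau^{3k})$, because $1-\rho_1=O(\tau^k)$. Hence $T_k$ has an eigenvalue
$$\zeta=\rho_1\big(1+E_{11}(b+i\xi)\big)+O(\tau^{3k}).$$
It satisfies
$$|\zeta|^2=1-2b-\xi^2-2a\xi\tau^k+o(\tau^{2k})\ge1+\tfrac12a^2\tau^{2k}+o(\tau^{2k}),$$
which exceeds $1$ if $\tau_0$ is small enough. □

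This example uses rotations. In $\ell_p$ the same restriction arises with a symmetric $A$, and with a constant independent of $k$.

**Theorem 4.** *Let $k\ge2$ and $rL\ge16\kappa^{-1/(2k-1)}$. There is an instance on some $\ell_p^M$, $2\le p<\infty$, with $A$ a symmetric positive definite matrix and $B$ Lipschitz, on which some orbit of $T_k$ does not converge to $x^*$. If $rL<1$, the orbit can be taken periodic, while $T_1$ is a contraction on the same instance.*

**Proof.** By (11) we may assume that $t<1$, or that $k\ge3$ and $1\le t<2$. Put $t'=\min\{t,1\}$. In both cases
$$\kappa^{-1}\le8^{1-2k},\qquad b\le16(t/16)^{2k}\le(t'/2)^{2k}/256.$$
Let $s=(1-\kappa^{-1})t'/2$. Then $s\le1/2$ and $b+2s\le t$. Since $(1-\kappa^{-1})^{2k}>0.99$, we also have $b\le s^{2k}/200$.

Take $A=A_s$ from (8). Since $I-rA=(1-b-s)I+sS$, the operator $T_1$ will be a $(1-b)$-contraction.

*The metric.* Put $\eta=s^k/4$ and $N=\lceil8/\eta\rceil$, so that the right side of (9) is at most $\eta/2$. Let $\Lambda=\mathbb Z_N\times\{1,\dots,k\}$. Put $o_1=0$ and $o_i=\eta$ for $i\ge2$. For distinct points define
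$$d((m,i),(n,j))=\begin{cases}H(m-n)+o_i+o_j,&m\ne n,\\ s^{\min\{i,j\}},&m=n.\end{cases}$$
On each fibre $\{n\}\times\{1,\dots,k\}$ this is an ultrametric of diameter $s$, and $|o_i-o_j|\le s^{\min\{i,j\}}$. It follows that $d$ is a metric. Its diameter is at most $N/2+2\eta\le5/\eta$, whence
$$b\operatorname{diam}\Lambda\le0.4\,\eta.\tag{12}$$

*Reduction to one inequality.* For $P=(m,i)$ put $P^\circ=(m-1,k)$. Put $P^-=(m,i-1)$ if $i\ge2$, and $P^-=P^\circ$ if $i=1$. We apply Lemma 3 with
$$v_P(z)=z_{P^\circ}-z_P-rAz_{P^-}.$$
Its conclusion says that $\tilde z_P=J_r^B(\tilde z_{P^\circ}-rA\tilde z_{P^-})$ for all $P$. Then $T_k\tilde z_{(n-1,k)}=\tilde z_{(n,k)}$, which gives a cycle of length $N$.

For a pair $(P,Q)$ we always take $\psi=d(\cdot,Q^-)$. Then
$$\Gamma=G_0+sG_1-b\big(\varphi(P^-)-\varphi(Q^-)\big),$$
where
$$G_0=\varphi(P^\circ)-\varphi(P)-\varphi(Q^\circ)+\varphi(Q),\qquad G_1=d(P^-,Q^-)-\varphi(P^-)+\varphi(Q^-)\ge0.$$
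By (12), it suffices to find a $1$-Lipschitz $\varphi$ with $\varphi(P)-\varphi(Q)=d(P,Q)$ and $G_0+sG_1\ge\eta/2$. Every pair can be ordered so that one of the following cases applies.

*Case 1: $P=(n,i)$ and $Q=(n,j)$ with $i>j$.* Take $\varphi=d(\cdot,Q)$. Then $G_0=-s^j$. Both $d(P^-,Q^-)$ and $\varphi(Q^-)$ are at least $s^{j-1}$, while $\varphi(P^-)\le s^j$. Thus $G_0+sG_1\ge s^j(1-s)\ge s^k>\eta$.

*Case 2: $P=(m,i)$ and $Q=(n,j)\ne P^\circ$, with $1\le\ell=m-n\le N/2$.* Put
$$c=H(\ell-1)-H(\ell)+\eta-o_i\le\eta,\qquad\varphi=\max\{-d(P,\cdot),\ c-d(P^\circ,\cdot)\}.$$
We have $\varphi(U)=-d(P,U)$ whenever $d(P^\circ,U)-d(P,U)\ge c$. This holds at the following points.

* If $U$ is in the fibre of $P$, the difference is at least $1-s\ge\eta$.
* If $U=Q$ and $\ell\ge2$, it equals $c$.
* If $U=Q$ and $\ell=1$, then $j<k$ and $d(P^\circ,Q)=s^j\ge\eta+o_j$, so it is at least $c$.
* If $U=Q^\circ$, it equals $H(\ell)-H(\ell+1)+\eta-o_i$, which is at least $c$ by (9).

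Therefore $\varphi(P)-\varphi(Q)=d(P,Q)$. Using $\varphi(P^\circ)\ge c$ and (9), we get
$$G_0\ge c+d(P,Q^\circ)-d(P,Q)\ge-\eta/2+(\eta-o_i)+(\eta-o_j).$$
This suffices if $i=1$ or $j=1$. Otherwise $G_0\ge-\eta/2$, and
$$G_1\ge d(P^-,Q^-)+d(P,P^-)-d(P,Q^-)=s^{i-1}+o_{i-1}-o_i\ge s^{k-1}-\eta.\tag{13}$$
Hence $sG_1\ge7\eta/2$, which again suffices.

*Case 3: $P=(m,i)$ and $Q=P^\circ$.* Take $\varphi=-d(P,\cdot)$. Then
$$G_0=d(P,Q^\circ)-2d(P,Q)=H(2)-2-o_i-\eta\ge-5\eta/2.$$
If $i\ge2$, (13) holds as before. If $i=1$, then $P^-=Q$ and $G_1=s^{k-1}+\eta-o_{k-1}\ge s^{k-1}$. In both cases $sG_1\ge7\eta/2$, so $G_0+sG_1\ge\eta$. □

We can now determine the complexity. Let $n_k(\kappa,\varepsilon)$ be the least $n$ for which some step $r$ gives $\|T_k^nx-x^*\|\le\varepsilon\|x-x^*\|$ for all instances and all $x$.

**Corollary 1.** *For $k\ge2$, $\kappa\ge4$ and $0<\varepsilon\le1/2$, we have, with absolute constants,*
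$$n_k(\kappa,\varepsilon)\asymp\kappa^{2k/(2k-1)}\log\frac1\varepsilon,\qquad\min_{k\ge2}k\,n_k(\kappa,\varepsilon)\asymp\kappa\log\kappa\,\log\frac1\varepsilon.$$

**Proof.** The upper bound on $n_k$ follows from (10) with $\lambda=1$, $\epsilon_j=0$ and $t=\kappa^{-1/(2k-1)}/16$.

Conversely, a step as in the definition of $n_k$ is safe, since $T_k$ is continuous and fixes $x^*$. By (11) and Theorem 4, $b<\min\{1/2,\,16\kappa^{-2k/(2k-1)}\}$. For $A=\beta I$ and $B=0$, the operator $T_k$ is multiplication by $\sum_{j=0}^k(-b)^j\ge1-b\ge e^{-2b}$. Hence $n_k\ge\log(1/\varepsilon)/(2b)$.

Finally, $k\kappa^{1/(2k-1)}\ge\frac12\log\kappa$ for all $k$, and $k=\lceil\log\kappa\rceil$ attains this order. □

### 4.2. Methods with One Resolvent

**Definition 1.** A *stationary one-resolvent method* is a method that, for linear $A$, takes the form
$$y_n=J_r^B\big(c(rA)u_{n-1}\big),\qquad u_n=G(rA)u_{n-1}+g(rA)y_n,\qquad u_n\in X^\nu.$$
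Here $c$, $G$ and $g$ are a row, a square matrix and a column of real polynomials, independent of $r,\beta,L$. We require that $G(0)$ have spectral radius less than $1$ and that
$$c(z)(I-G(z))^{-1}g(z)=1-z\quad\text{near }z=0.\tag{14}$$

Condition (14) says that a stationary output satisfies $y=T_1y$. The definition covers the following methods.

* Tseng's method has $c=g=1-z$ and $G=z$.
* Both reflected methods have $u_n=(y_n,y_{n-1})$ and $c=(1-2z,\ z)$.
* The forward–backward method with constant inertia $\theta\in[0,1)$ and relaxation $\lambda\in(0,1]$ has
$$c=(1-z)(1+\theta,\,-\theta),\qquad G=\begin{pmatrix}(1-\lambda)(1+\theta)&-(1-\lambda)\theta\\1&0\end{pmatrix},\qquad g=\begin{pmatrix}\lambda\\0\end{pmatrix}.$$

**Theorem 5.** *For every stationary one-resolvent method there is a constant $C$ with the following property. If $r\ge C\beta/L^2$, there is an instance on some $\ell_p^M$, $2\le p<\infty$, with $A$ linear and $B$ Lipschitz, on which some sequence of iterates $(u_n)$ does not converge.*

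**Proof.** All constants below depend only on the method.

*Large steps.* For $X=\mathbb R$, $A=LI$ and $B=0$, the iteration matrix is $(G+gc)(t)$. By (14),
$$\det(I-G-gc)(z)=z\det(I-G(z)),$$
which is a nonconstant polynomial. Its modulus at $t$ exceeds $2^\nu$ for all $t$ above some $t_1$. The iteration matrix then has an eigenvalue outside the closed unit disc. We may therefore assume $t\le t_1$.

*Reduction.* Put $C_j=cG^{j-1}g$ for $j\ge1$. On a complex disc about $0$ we have $\|G(z)^j\|=O(\varrho^j)$ for some $\varrho<1$. By Cauchy's estimates, $C_j$, $C_j'$ and $C_j''$ are $O(\varrho^j)$ on a smaller disc $\mathbb D$. There $\sum_jC_j(z)=1-z$. The real numbers $\gamma_j=-C_j'(0)$ thus sum to $1$.

Suppose that $rA$ is diagonalizable over $\mathbb C$ with eigenvalues in $\mathbb D$, and that a bounded sequence $(y_n)_{n\in\mathbb Z}$ satisfies
$$y_n+rBy_n=\sum_{j\ge1}C_j(rA)y_{n-j}.\tag{15}$$
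Then $u_n=\sum_{j\ge0}G(rA)^jg(rA)y_{n-j}$ is an orbit with outputs $y_n$. If $(y_n)$ does not converge, neither does $(u_n)$.

Put $\tau=\tau_0t$ with $\tau_0\le1/3$. We can make $\tau$ uniformly small by choosing $\tau_0$. Since $b\le t^2/C$, we can then make $b/\tau^2$ as small as we wish by choosing $C$. In particular, $b+2\tau\le t$.

*Case 1: $m_1:=\sum_jj\gamma_j\ne0$.* In the Euclidean plane $\mathbb C$, let $rA$ be multiplication by $z=b+i\tau$. Put $f(\omega)=\sum_jC_j(z)e^{-ij\omega}$. For a constant $K$,
$$\operatorname{Re}f(0)=1-b,\qquad\operatorname{Re}f'(0)=-m_1\tau+O(\tau^2),\qquad|f''|\le K.$$
At $\omega=-m_1\tau/K$ this gives
$$\operatorname{Re}f(\omega)-1\ge-b+\frac{m_1^2\tau^2}{2K}-O(\tau^3)\ge0.$$
Let $rB$ be multiplication by $f(\omega)-1$, which is $m$-accretive. Then $y_n=e^{i\omega n}$ satisfies (15) and does not converge.

*Case 2: $m_1=0$.* The tails $\Theta_j=\sum_{i\ge j}\gamma_i$ satisfy $\Theta_1=1$, $\Theta_j\to0$ and $\sum_j\Theta_j=m_1=0$. They therefore have a negative minimum. Let $J$ be the last index at which it is attained. There is $a>0$ such that
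$$-\sum_{J\le j<J+\ell}\gamma_j=\Theta_{J+\ell}-\Theta_J\ge a\qquad\text{for all }\ell\ge1.\tag{16}$$

Take $A=A_\tau$ from (8), so that $rA$ has eigenvalues $b$ and $b+2\tau$. On a block $(\varphi,\psi)$, the first coordinate of $C_j(rA)(\varphi,\psi)$ is $C_j(b)\varphi+E_j(\psi-\varphi)$, where
$$E_j=\tfrac12\big(C_j(b)-C_j(b+2\tau)\big)=\tau\gamma_j+O(\tau^2\varrho^j).$$

We apply Lemma 3 to $\Lambda=\mathbb Z_N$ with the metric $H(m-n)$ and
$$v_n(z)=\sum_{j\ge1}C_j(rA)z_{n-j}-z_n.$$
Its conclusion is a nonconstant periodic solution of (15). The integer $N$ will be chosen below so that $W:=\lfloor N/12\rfloor\ge J$.

Represent a pair by integers $(m,n)$ with $1\le\ell=m-n\le N/2$, and put
$$\varphi(i)=\frac{\sin(\pi(2i-m-n)/N)}{2\sin(\pi/N)}.$$
For $0\le i'-i\le N$ we have
$$\varphi(i')-\varphi(i)=H(i'-i)\cos\frac{\pi(i+i'-m-n)}N.\tag{17}$$
So $\varphi$ is $1$-Lipschitz and $\varphi(m)-\varphi(n)=H(\ell)$.

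On the arc $n-W\le i\le m$, put $\psi(i)=\varphi(i)+\frac12$ for $i\le n-J$, and $\psi(i)=\varphi(i)$ otherwise. If $i\le n-J<i'$ lie on this arc, then $|i+i'-m-n|\le\ell+2W\le2N/3$, so the cosine in (17) is at least $-\frac12$. Hence
$$\tfrac12-H(i'-i)\le\psi(i)-\psi(i')\le\tfrac12+\tfrac12H(i'-i)\le H(i'-i).$$
Thus $\psi$ is $1$-Lipschitz on the arc, and we extend it to $\mathbb Z_N$ by McShane's theorem. The function $\chi=\psi-\varphi$ satisfies $|\chi|\le N$.

By (17), the quantity in Lemma 3 is
$$\Gamma=H(\ell)\Big(\sum_jC_j(b)\cos\frac{2\pi j}N-1\Big)+\sum_jE_j\big(\chi(m-j)-\chi(n-j)\big).$$
The first term is at least $-Nb/2-O(1/N)$, because $\sum_jC_j(b)=1-b$ and $\sum_jj^2|C_j(b)|=O(1)$. For $j\le W$, the difference $\chi(m-j)-\chi(n-j)$ equals $-\frac12$ if $J\le j<J+\ell$, and $0$ otherwise. By (16), there is a constant $K$, independent of the pair, such that
$$\Gamma\ge\frac{a\tau}2-K\Big(Nb+\frac1N+\tau^2+\tau N\varrho^W\Big).$$

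Choose $N=\lceil4K/(a\tau)\rceil$, so that $K/N\le a\tau/4$. As $\tau\to0$, we have $W\to\infty$ and $N\varrho^W\to0$. Also $Nb/\tau=O(b/\tau^2)$. Hence $\Gamma>0$ for every pair once $\tau$ and $b/\tau^2$ are small enough. □

The two cases explain the obstruction. Stability for Euclidean rotations at longer steps requires $m_1=0$. That condition forces a negative weight $\gamma_j$, and the cycle in $\ell_p$ exploits it. Table 1 summarizes the outcome.

**Table 1.** Order of the largest $rL$ that guarantees convergence, as $\kappa\to\infty$.

| Method | All Hilbert spaces | All Banach spaces |
|---|---|---|
| Tseng's method | $1$ (see [3]) | $\kappa^{-1}$ |
| Extragradient $T_2$ | $\kappa^{-1/3}$ | $\kappa^{-1/3}$ |
| $T_k$, fixed $k\ge2$ | $\kappa^{-1/(2k-1)}$ | $\kappa^{-1/(2k-1)}$ |

**Remark 2.** The results relate to earlier work as follows.

1. The bounds in [1, Theorem 4(ii)] and, for general norms, in [2, Lemma 19] correspond to order $\kappa^2$ iterations. Theorem 1 gives order $\kappa^{4/3}$ with two resolvents and no geometric assumption. In weighted $\ell_1$ and $\ell_\infty$ norms, the uncorrected method already attains order $\kappa$ [2].
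2. Estimate (4) is the contraction argument of Nemirovski [8] and Cevher et al. [9]. Their results concern variational inequalities and do not conflict with Theorem 3, where $B$ is skew.
3. The two-index recursion (7) is of the type introduced by Crandall and Liggett [11]. Square-root estimates for inexact Krasnoselskii–Mann iterations in normed spaces were obtained in [12].
4. Using one sup-norm coordinate for each pair of iterates, followed by Lipschitz extension, is an idea of Bravo and Cominetti [13]. Polygonal cycles were used for the heavy-ball method in [14]. The role of negative coefficients in general norms is classical for multistep methods [15].

## 5. Conclusions

For Lipschitz, strongly accretive $A$ and $m$-accretive $B$, the largest safe constant step of the $k$-stage method, $k\ge2$, has order $\kappa^{-1/(2k-1)}/L$. For fixed $k$ this order is the same over Hilbert spaces and over Banach spaces. Stationary one-resolvent methods with fixed coefficients are limited to steps $O(\beta/L^2)$ over Banach spaces, even when they admit steps of order $1/L$ in Hilbert spaces.

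The lower bounds are worst-case statements, and the exponent $p$ in Theorems 4 and 5 depends on the parameters. We have not determined the sharp constants, the thresholds for the methods (2) in a fixed $L_p$, or the effect of variable steps and of coefficients tuned to $\kappa$.
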